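# Nearly Minimax Robust Causal Bandits for Linear Models with an Unknown Deviation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal bandit (CB), a learner intervenes sequentially on a causal system to maximize the value of a reward node. This paper considers linear structural equation models (SEMs) with soft interventions, whose unknown weights may deviate over time from a nominal model. For a graph with in-degree $d$ and longest path $L$, a horizon $T$, and a *known* deviation budget $C$, the best existing regret bound is $\tilde{\mathcal O}(d^{L-\frac12}(\sqrt T+C))$, where the bound $m$ on the observations is treated as a constant. First, an algorithm that does *not* know $C$ is shown to achieve $\tilde{\mathcal O}(m\,d^{\frac L2}\sqrt T+m\,d^{\frac{L-1}2}C)$ in the same model, without any eigenvalue condition. Next, the minimax regret is determined for the class in which every weight column has norm at most $1$ and every noise term is bounded by $1$, so that $m$ is not a free parameter. For $d,L\ge2$ and $T\ge d^{L+1}$, it is
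$$\tilde\Theta\big(d^{\frac L2}\min\{T,\ \sqrt T+\sqrt d\,C\}\big),$$
whether or not $C$ is known. The factors hidden in these results are polynomial in $L$, $\log d$, and $\log T$.

## 1 Motivation and Overview

Causal bandits model sequential experiments on a network of causally related variables [3]. Each intervention is an arm, and the arms are coupled because they share the network's mechanisms. In a linear SEM with soft interventions, this coupling allows $2^N$ arms to be learned through $2N$ weight vectors [4].

**Motivation.** Yan, Mukherjee, Varıcı, and Tajer [1] asked what happens when the weights fluctuate, subject to a budget $C$ at each node. They proved the regret upper bound $\tilde{\mathcal O}(d^{L-\frac12}(\sqrt{NT}+NC))$ and the lower bound $\Omega(d^{\frac L2-2}\max\{\sqrt T,d^2C\})$. They later removed $N$ from the upper bound [2]. The remaining gap is exponential in $L$, and their algorithm needs $C$ as an input, although the deviations are not observed.

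**Objectives.** We aim to (1) find the price of a unit of deviation as a function of $d$ and $L$, (2) attain that price together with the optimal $\sqrt T$ term, and (3) do so without knowing $C$.

**Contribution & key observations.** Theorem 7 gives a regret bound for every graph in terms of sums over its causal paths, and includes a gap-dependent bound. In the model of [1, 2], it saves a factor $d^{\frac{L-1}2}$ in the $\sqrt T$ term and a factor $d^{\frac L2}$ in the $C$ term (Corollary 8). Theorems 9 and 10 strengthen both terms of the lower bound, and Corollary 11 states the resulting minimax rate.

If a random intervention is drawn from the same law for $n$ rounds, the bias of the estimates depends only on the average deviation $C/n$. It is therefore desirable to change the law rarely. The obstacle is that a good law depends on the mean values of each node's parents, which depend on unknown upstream weights. We show that a number of changes polynomial in $L$ and logarithmic factors suffices, with no constant factor lost per layer.

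**Related literature.** Time-invariant CBs with soft interventions have been studied for linear SEMs [4], general mechanisms [5], unknown graphs [6], and latent variables [7]. The bounds in [6] normalize each weight rather than each column, so their exponents are not comparable with those here. To our knowledge, [2] is the best earlier result under model deviations.

For corrupted linear bandits, where the features are known, [8] obtains $\tilde{\mathcal O}(d\sqrt T+dC)$. When the corruption is maximized over the actions, as it is here, [9] obtains $\tilde{\mathcal O}(d\sqrt T+\sqrt dC)$ by randomized phased elimination. We take the use of randomization from [9]. Our treatment of an unknown budget adapts the nested elimination of [10]; see also [11, 12].

Several proof techniques also have earlier sources. Lemma 1 is a form of the simulation lemma [18]. Matrix entropy is a standard potential in online learning [17]. Lemma 6 follows the argument by estimator reduction and quasi-orthogonality used for adaptive finite elements [16]. Theorem 9 adapts the near-orthogonality constructions of [13, 14], and Theorem 10 uses the hypercube method [15, Chapter 24].

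**Notations.** We write $[N]=\{1,\dots,N\}$, $[A]_i$ for the $i$-th column of $A$, and $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms, and $\oplus$ forms a block-diagonal matrix. In our results, $\tilde{\mathcal O}$ and $\tilde\Theta$ hide only absolute constants and polynomials in $L$, $\log d$, and $\log T$.

## 2 Causal Bandit Model

**Causal graphical model.** Let $\mathcal G$ be a known directed acyclic graph on $[N]$ with parent sets $\mathrm{pa}(i)$. Its in-degrees are at most $d$, where $d\ge2$, and its directed paths have at most $L$ edges. A *root* is a node without parents. The *depth* of a node is the length of the longest path ending there.

The variables satisfy $X=B^\top X+\epsilon$, where $B$ is unknown and supported on the edges. The noise has a known mean $\nu$, and each of its coordinates has variance at most $1$. The coordinates need not be independent.

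**Intervention model.** An intervention is a set $a\in\mathcal A=2^{[N]}$. It replaces $B$ by $B_a$, where $[B_a]_i=[B^*]_i$ for $i\in a$ and $[B_a]_i=[B]_i$ otherwise. The matrix $B^*$ is also unknown and supported on the edges. All columns of $B$ and $B^*$ have Euclidean norm at most $1$.

**Causal bandit model.** The reward node $N$ is not a root. Let $\mu_a$ be the mean of $X_N$ under $B_a$, let $a^*$ maximize it, and let $\mathrm{gap}$ be the smallest positive value of $\mu_{a^*}-\mu_a$. In round $t$, the learner selects $a(t)$ and observes $X(t)$. As in [1], the regret is
$$\mathbb E[R(T)]=T\mu_{a^*}-\sum_{t=1}^T\mathbb E[X_N(t)].$$

## 3 Temporal Model Fluctuations

At the start of round $t$, the environment uses the history to choose matrices $\{\Delta_a(t):a\in\mathcal A\}$ supported on the edges. The learner then draws $a(t)$. The observation is generated with an independent copy of $\epsilon$ and the *actual* weights $D_{a(t)}(t)$, where $D_a(t)=B_a+\Delta_a(t)$.

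**Deviation budget.** We assume that, almost surely,
$$\sum_{t=1}^Tc_i(t)\le C\quad\text{for all }i,\qquad\text{where } c_i(t)=\max_{a}\|[\Delta_a(t)]_i\|.$$
This is the aggregate deviation of [1]. It also covers the frequency measure of [1], for which $C=m_{\rm c}C_{\rm DF}$.

**Scale parameters.** For each non-root $i$, the learner knows numbers $m_i\ge1$ and $\sigma_i\le m_i$ such that, under every nominal and actual model,
$$\max\{|X_i|,\|X_{\mathrm{pa}(i)}\|\}\le m_i\ \text{ a.s.},\qquad\sum_{l\in\mathrm{pa}(i)}\mathrm{Var}(X_l)\le\sigma_i^2.\tag{1}$$

**Setting 1: Bounded observations.** Here $\|X\|\le m$ in all these models, with $m\ge1$, as in the analyses of [1, 2]. We take $m_i=\sigma_i=m$.

**Setting 2: Normalized models.** Here $|\epsilon_i|\le1$, $\mathrm{Cov}(\epsilon)\preceq I$, and the actual columns also have norm at most $1$. Appendix E computes valid $m_i$ and $\sigma_i$. This setting accounts for the growth of the observations with depth.

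## 4 Robust-IVE Algorithm

**Algorithm overview.** **Robust** **I**nstrumental-**V**ariable **E**limination (Robust-IVE) has two parts. A subroutine estimates the rewards of all interventions in a given set while playing only inside that set. An outer procedure runs one copy of the subroutine for each guess of $C$ and eliminates poor interventions.

**Path tree.** Consider the directed paths that end at $N$, including the path $o$ of length zero. Let $i(v)$ be the first node of path $v$. The children $\mathrm{ch}(v)$ are obtained by prepending a parent of $i(v)$, and we identify them with $\mathrm{pa}(i(v))$. This defines a tree with top vertex $o$. Its *layer* $\ell$ consists of the at most $d^\ell$ paths of length $\ell$.

Let $\mathcal I$ be the set of non-leaf vertices, and let $\mathcal I_v$ be its part in the subtree at $v$, including $v$. Each vertex belongs to at most $L$ of the sets $\mathcal I_v$. For $v\in\mathcal I$, put $m_v=m_{i(v)}$ and $\sigma_v=\sigma_{i(v)}$. Put $k_v=1$ if all children of $v$ are leaves, and $k_v=|\mathrm{ch}(v)|$ otherwise. Define
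$$K=\sum_{v\in\mathcal I}k_v^2,\qquad\Lambda_1^2=\sum_{v\in\mathcal I}k_v(k_v+\sigma_v^2),\qquad\Lambda_2^2=\sum_{v\in\mathcal I}k_vm_v^2,\qquad\Lambda_0=\sqrt K\Lambda_2.$$

A *block* is a pair $j=(v,b)\in\mathcal I\times\{0,1\}$, and it inherits all quantities indexed by $v$. Its parameter $\theta_j\in\mathbb R^{\mathrm{ch}(v)}$ is $[B]_{i(v)}$ if $b=0$ and $[B^*]_{i(v)}$ if $b=1$. Intervention $a$ *uses* the block if $b=\mathbb 1\{i(v)\in a\}$. Whenever $a$ and $v$ are fixed, $j$ denotes the block used at $v$.

For any collection $\vartheta=(\vartheta_j)$, set $z_v(a;\vartheta)=\nu_{i(v)}$ at the leaves and
$$z_v(a;\vartheta)=\nu_{i(v)}+\langle\vartheta_j,z_{\mathrm{ch}(v)}(a;\vartheta)\rangle,\qquad v\in\mathcal I.$$
The *feature vector* $x(a;\vartheta)$ has component $x_j=z_{\mathrm{ch}(v)}$ on the used blocks and $x_j=0$ on the others. We write $z(a),x(a)$ for the nominal weights $\theta$, and $z(a,t),x(a,t)$ for the weights $D_a(t)$. In both cases, $z_v$ is the mean of $X_{i(v)}$. In particular, $\mu_a=z_o(a)$.

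**Lemma 1 (Propagation).** *Suppose that the numbers $\delta_v$ vanish at the leaves and satisfy $|\delta_v|\le\kappa\|\delta_{\mathrm{ch}(v)}\|+|f_v|$ on $\mathcal I$, where $\kappa^2=1+\frac1{2L}$. Then*
$$\max\{\delta_v^2,\|\delta_{\mathrm{ch}(v)}\|^2\}\le2L\sum_{u\in\mathcal I_v}f_u^2\quad(v\in\mathcal I),\qquad\sum_v\delta_v^2\le2L^2\sum_{v\in\mathcal I}f_v^2.$$

*Proof.* Let $p_\ell$ and $q_\ell$ be the Euclidean norms of $\delta$ and $f$ on layer $\ell$ of the subtree at $v$. The sets of children are disjoint, so $p_\ell\le\kappa p_{\ell+1}+q_\ell$. Since $p_L=0$ and $\kappa^{2L}\le2$, we obtain $p_\ell^2\le2L\sum_{\ell'}q_{\ell'}^2$. For the last claim, take $v=o$ and sum over $\ell<L$. ∎

**Constants.** We use
$$\alpha=\frac1{2200L^2},\quad r_\star=\Big\lceil\Big(\frac{108L^3}\alpha\Big)^2\Big\rceil,\quad S_1=1+\Big\lfloor\frac{\log(2K)}{\alpha^2}\Big\rfloor,\quad S_2=r_\star\lceil\log_2(3LT)\rceil,$$
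$$S=S_1S_2,\quad J=\lceil\log_2(4T)\rceil,\quad\iota=\log(6KJT^2),\quad\Gamma=\iota^2S.$$
The subroutine receives a slot length $n\le T$ and a guess $U$ of $\Lambda_2C$. It sets
$$\pi=\frac{\Lambda_1^2n}{U^2}+\frac{\Lambda_0}U,\qquad\tau=\frac{\Gamma U}n,\qquad\omega_j^2=\frac{k_j}{\Lambda_1^2}+\frac{m_j^2}{\Lambda_2^2},\qquad\rho_j=\frac{\omega_j\tau}2.\tag{2}$$
It is run only when $\pi\le\frac12$. Hence $\tau\ge\Lambda_2/T$. Also, $\sum_jk_j\rho_j^2\le\tau^2$.

**Robust estimation.** Each batch of data is summarized by pairs $(M_j,y_j)$, defined in (5). With sums taken over the batches collected so far in the run, let
$$F_j(\vartheta)=\|\vartheta\|^2+\rho_j^{-2}\sum\|M_j\vartheta-y_j\|^2,\qquad V_j=I+\rho_j^{-2}\sum M_j^\top M_j.$$
Let $\hat\theta_j$ minimize $F_j$, and put $Q_j=V_j^{-1}$ and $Q=\oplus_jQ_j$. Then $Q\preceq I$, and $Q$ decreases as batches are added. The predicted features and the *width* of $a$ are
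$$\hat x(a)=x(a;\hat\theta),\qquad w(a)=\|\hat x(a)\|_Q.$$

**Instrument designs.** The subroutine works in phases. Let $\hat\theta^r,V^r,Q^r,\hat x^r,w_r$ be the values at the start of phase $r$. For interventions with $w_r(a)>\tau$ and distributions $p$ on them, define
$$\psi(a)=\frac{(Q^r)^{1/2}\hat x^r(a)}{w_r(a)},\qquad\Sigma_j=\mathbb E_{a\sim p}[\psi_j(a)\psi_j(a)^\top],\qquad\Sigma=\oplus_j\Sigma_j.$$
The vector $\psi(a)$ has norm $1$, so $\mathrm{tr}\,\Sigma=1$. Moreover, $\mathrm{rank}\,\Sigma_j\le k_j$. Indeed, if all children of $v$ are leaves, then $\hat x^r_j(a)$ is either zero or the fixed vector $\nu_{\mathrm{pa}(i(v))}$.

The *design* on a set $\mathcal W$ is a distribution $p$ on $\mathcal W$ that maximizes the entropy $H(\Sigma)=-\mathrm{tr}(\Sigma\log\Sigma)$. Its *instruments* are
$$\phi_j(a)=\frac\tau{w_r(a)}\Big(\Sigma_j+\frac\alpha{2K}I\Big)^{-1/2}\psi_j(a).\tag{3}$$
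They satisfy
$$\mathbb E_p[\phi_j\phi_j^\top]\preceq I,\qquad\mathbb E_p\|\phi_j\|^2\le k_j,\qquad\sum_j\|\phi_j(a)\|^2\le\frac{\tau^2}{w_r(a)^2}\frac{2K}\alpha\le\frac{2K}\alpha.\tag{4}$$

A *batch* occupies a slot of $n$ consecutive rounds. In each round, the subroutine is selected with probability $\pi$, which we record by $I_t=1$, and it then draws $a(t)\sim p$. For a block $j$ at node $i$, it forms
$$M_j=\frac1{n\pi}\sum_tI_t\,\phi_j(a(t))X_{\mathrm{pa}(i)}(t)^\top,\qquad y_j=\frac1{n\pi}\sum_tI_t\,\phi_j(a(t))(X_i(t)-\nu_i).\tag{5}$$
These are classical instrumental-variable moments. The instruments depend on the current round only through the learner's own draw.

> **Algorithm 1: Evaluate$(\mathcal S,n,U)$**
>
> Start with no data and the open set $\mathcal O=\mathcal S$. For phases $r=0,1,\dots$:
>
> 1. For each $a\in\mathcal O$ with $w_r(a)\le\tau$, record $\hat\mu_a=z_o(a;\hat\theta^r)$ and remove $a$ from $\mathcal O$. If $\mathcal O=\emptyset$, return $\hat\mu$.
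> 2. Set $\mathcal W=\mathcal O$.
> 3. While $\mathcal W\ne\emptyset$: collect a batch with the design on $\mathcal W$, update $\hat\theta$ and $Q$, and remove from $\mathcal W$ every $a$ with $\|\hat x^r(a)\|_Q^2\le(1-\alpha)w_r(a)^2$.
>
> Abort if more than $S$ batches are requested.

**Intervention selection.** Epoch $e=0,1,\dots$ consists of $S$ slots of length $n_e=2^e$. *Level* $q\in[J]$ uses the guess $U_q=2^q\Lambda_0$. Let $\pi_{e,q}$ and $\tau_{e,q}$ be given by (2) with $n=n_e$ and $U=U_q$. Call the level *active* if $\pi_{e,q}\le\frac12$.

Every epoch that starts has $n_e\le T$. Since $\Lambda_1^2\le K+\Lambda_2^2\le2\Lambda_0^2$, level $J$ is always active. Level $1$ never is. Furthermore, $\frac14\le\pi_{e,q+1}/\pi_{e,q}\le\frac12$. Hence the active levels form an interval ending at $J$, their probabilities sum to at most $1$, and the lowest one has $\pi_{e,q}>\frac18$. This interval can only shrink as $e$ grows.

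> **Algorithm 2: Robust-IVE**
>
> Set $\mathcal A_{0,q}=\mathcal A$ for all $q$. For $e=0,1,\dots$, until round $T$:
>
> 1. Each active level $q$ runs a fresh copy of Evaluate$(\mathcal A_{e,q},n_e,U_q)$, one batch per slot.
> 2. In each round, select active level $q$ with probability $\pi_{e,q}$. A level whose copy has returned plays a fixed element of $\mathcal A_{e,q}$. With the remaining probability, play a fixed element of the set of the lowest active level.
> 3. After the epoch, let $\mathcal A'_q=\{a\in\mathcal A_{e,q}:\hat\mu_a\ge\max_{a'\in\mathcal A_{e,q}}\hat\mu_{a'}-4\sqrt L\,\tau_{e,q}\}$, using the estimates of level $q$. If its copy aborted, let $\mathcal A'_q=\mathcal A_{e,q}$.
> 4. Set $\mathcal A_{e+1,J}=\mathcal A'_J$. For the other active levels, in decreasing order, set $\mathcal A_{e+1,q}=\mathcal A'_q\cap\mathcal A_{e+1,q+1}$ if this is nonempty, and $\mathcal A_{e+1,q}=\mathcal A_{e+1,q+1}$ otherwise.

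## 5 Regret Analysis

Section 5.1 gives the upper bound and Section 5.2 the lower bounds. Section 5.3 compares them with the earlier results.

### 5.1 Regret Upper Bound

We first bound the total effect of the deviations on a fixed intervention. Let $\chi_v^2=2L\sum_{u\in\mathcal I_v}m_u^2$, so that
$$\chi_o\le\sqrt{2L}\,\Lambda_2,\qquad\sum_{v\in\mathcal I}\chi_v^2\le2L^2\Lambda_2^2.\tag{6}$$

**Lemma 2 (Compounded deviation).** *Fix $a$ and let $\delta_v=\sum_{t\le T}|z_v(a,t)-z_v(a)|$. Almost surely, $\max\{\delta_v,\|\delta_{\mathrm{ch}(v)}\|\}\le\chi_vC$ for all $v\in\mathcal I$.*

*Proof.* We have
$$z_v(a,t)-z_v(a)=\langle\theta_j,x_j(a,t)-x_j(a)\rangle+\langle[\Delta_a(t)]_{i(v)},x_j(a,t)\rangle.$$
Take absolute values coordinatewise, sum over $t$, and then apply Cauchy–Schwarz to the first term. This gives $\delta_v\le\|\delta_{\mathrm{ch}(v)}\|+m_vC$, and Lemma 1 applies. ∎

The next four lemmas concern one run of Evaluate. For a batch in phase $r$ with design $p$, let $\bar M_j=\mathbb E_p[\phi_j(a)x_j(a)^\top]$. Call the batch *accurate* if
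$$\|y_j-M_j\theta_j\|\le\frac{\rho_j}{8L\sqrt S}\quad\text{for all }j,\tag{7}$$
$$\sum_j\|(M_j-\bar M_j)(Q_j^r)^{1/2}\|_F^2\le\Big(\frac\tau{12}\Big)^2.\tag{8}$$
We also define the unobserved *true width* $g(a)=\|x(a)\|_Q$.

**Lemma 3 (Widths).** *If all batches collected so far are accurate, then for every $a$,*
$$|z_o(a;\hat\theta)-\mu_a|\le2\sqrt L\,w(a),\qquad g(a)\le3L\,w(a),\qquad\langle x(a),Q\hat x(a)\rangle\ge\tfrac14w(a)^2.$$

The third inequality is the central one. It shows that the true features are correlated with the predicted ones in the unexplored directions, whatever the errors in the earlier layers.

*Proof.* There are at most $S$ batches, so (7) gives $F_j(\theta_j)\le1+\frac1{64L^2}$. Since $F_j(\vartheta)=F_j(\hat\theta_j)+\|\vartheta-\hat\theta_j\|_{V_j}^2$, we get
$$\|\hat\theta_j\|^2\le F_j(\hat\theta_j)\le1+\tfrac1{2L},\qquad\|\hat\theta_j-\theta_j\|_{V_j}^2\le2.\tag{9}$$
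Let $\eta_j=y_j-M_j\theta_j$. The normal equations and $\rho_j^{-2}\sum M_j^\top M_j\preceq V_j$ give
$$\hat\theta_j-\theta_j=-Q_j\theta_j+\xi_j,\qquad\xi_j=\rho_j^{-2}Q_j\sum M_j^\top\eta_j,\qquad\|\xi_j\|_{V_j}\le\frac{(\sum\|\eta_j\|^2)^{1/2}}{\rho_j}\le\frac1{8L}.$$

Fix $a$ and omit it from the notation. Let $\delta=z(a;\hat\theta)-z(a)$ and $w_v=\|\hat x_j\|_{Q_j}$. Then $\delta_{\mathrm{ch}(v)}=\hat x_j-x_j$ and
$$\delta_v=\langle\theta_j,\delta_{\mathrm{ch}(v)}\rangle+\langle\hat\theta_j-\theta_j,\hat x_j\rangle.$$
By (9), Lemma 1 applies with $f_v^2\le2w_v^2$. Thus $\delta_o^2\le4Lw^2$ and $\|\hat x-x\|^2\le\sum_v\delta_v^2\le4L^2w^2$. The first two claims follow.

For the third, put $\beta_v=\langle\xi_j,\hat x_j\rangle$, so that $|\beta_v|\le w_v/(8L)$ and $\delta_v-\beta_v=\langle\theta_j,\delta_{\mathrm{ch}(v)}-Q_j\hat x_j\rangle$. Using $\|\theta_j\|\le1$ and $Q_j^2\preceq Q_j$,
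$$\delta_v^2-2\delta_v\beta_v\le\|\delta_{\mathrm{ch}(v)}-Q_j\hat x_j\|^2\le\|\delta_{\mathrm{ch}(v)}\|^2+2\langle x_j,Q_j\hat x_j\rangle-w_v^2.$$
Sum over $v\in\mathcal I$. Since $\sum_v(\delta_v^2-\|\delta_{\mathrm{ch}(v)}\|^2)=\delta_o^2\ge0$,
$$2\langle x,Q\hat x\rangle\ge w^2-2\sum_v\delta_v\beta_v\ge w^2-2\cdot2Lw\cdot\frac w{8L}=\frac{w^2}2.\qquad∎$$

**Lemma 4 (Estimator concentration).** *Suppose that $U\ge\Lambda_2C$. Conditionally on any history in which the earlier batches of the run are accurate, the next batch is accurate with probability at least $1-1/(JT^2)$.*

**Lemma 5 (Length of a phase).** *As long as all batches are accurate, each phase uses at most $S_1$ batches.*

**Lemma 6 (Uniform evaluation).** *If all its batches are accurate, Evaluate does not abort, and $|\hat\mu_a-\mu_a|\le2\sqrt L\,\tau$ for every $a\in\mathcal S$.*

These lemmas are proved in Appendices B and C. They lead to the main result.

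**Theorem 7 (Regret upper bound).** *For every $T$ and every $C\ge0$, Robust-IVE, which is not given $C$, satisfies*
$$\mathbb E[R(T)]\le\tilde{\mathcal O}\Big(\min\Big\{\Lambda_1\sqrt T,\ \frac{\Lambda_1^2}{\mathrm{gap}}\Big\}+\Lambda_2\big(C+\sqrt K\big)\Big).$$

*Proof sketch.* Levels with $U_q\ge\Lambda_2C$ retain $a^*$ and play interventions of suboptimality $\tilde{\mathcal O}(U_q/n_e)$. Their selection probabilities offset the growth of $U_q$. The lower levels play inside the set of the first such level, which costs $\tilde{\mathcal O}(\Lambda_2C)$. Appendix D gives the full proof.

**Corollary 8.** *In Setting 1,*
$$\mathbb E[R(T)]\le\tilde{\mathcal O}\big(m\,d^{\frac L2}\sqrt T+m\,d^{\frac{L-1}2}C\big).$$
*In Setting 2,*
$$\mathbb E[R(T)]\le\min\Big\{8d^{\frac L2}T,\ \tilde{\mathcal O}\big(d^{\frac L2}\sqrt T+d^{\frac{L+1}2}C+d^{L+\frac12}\big)\Big\}.$$

The proof is in Appendix E.

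### 5.2 Regret Lower Bound

Let $d,L\ge2$. Both constructions use the complete $d$-ary tree of depth $L$, with edges directed toward the reward node. We take $B^*=-B$, so an intervention flips the sign of a column. Unless specified otherwise, each weight in $B$ is $1/\sqrt d$, the noise is $1$ at the roots, and it is $0$ elsewhere. Both constructions belong to Setting 2.

**Theorem 9 (Cost of deviations).** *Let $\beta=\min\{\sqrt d,\sqrt{2\log(4T)}\}$. For any algorithm, even one that knows $C$, there is an instance with budget $C$ such that*
$$\mathbb E[R(T)]\ge\tfrac12d^{\frac L2}\min\big\{T,\lfloor C\sqrt d/\beta\rfloor\big\}.$$

*Proof.* Draw $s$ uniformly from $\{\pm1\}^d$ and set $[B]_N=s/\sqrt d$. Under $a$, the parents of $N$ take a deterministic value $y(a)$, which does not depend on $s$ and satisfies $\|y(a)\|\le d^{L/2}$. Intervening on a suitable subset of these parents gives $y(a)=d^{(L-1)/2}s$. Hence $\mu_{a^*}=d^{L/2}$.

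Let $n=\min\{T,\lfloor C\sqrt d/\beta\rfloor\}$. Call $a$ *masked* if $|\langle s,y(a)\rangle|\le\beta\|y(a)\|$. In each of the first $n$ rounds and for each masked $a$, replace $[B_a]_N$ by its projection onto $y(a)^\perp$. This changes the column by at most $\beta/\sqrt d$ and does not increase its norm. The budget is therefore respected, no reward exceeds $d^{L/2}$, and masked interventions yield reward $0$ in these rounds.

Consider the $n$ interventions that the algorithm would select if all rewards were $0$. They are independent of $s$. If $\beta=\sqrt d$, all are masked. Otherwise, Hoeffding's inequality shows that each is unmasked with probability at most $2e^{-\beta^2/2}=1/(2T)$. With probability at least $\frac12$, all are masked, and the real interaction coincides with this one for $n$ rounds. Averaging over $s$ proves the claim. ∎

**Theorem 10 (Cost of noise).** *For any algorithm and any $T$, there is an instance without deviations such that $\mathbb E[R(T)]\ge d^{\frac L2}\sqrt T/(4\pi)$.*

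In this theorem and its proof, $\pi$ is the usual constant.

*Proof.* Let $h=1/(2\pi\sqrt T)$. For each of the $d^{L-1}$ nodes $l$ of depth one, draw an independent uniform sign $s_l$ and give its outgoing edge the weight $hs_l/\sqrt d$. Give the nodes of depth two independent noises with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

Let $b_l(a)\in\{\pm1\}$ be $-1$ exactly when $a$ contains an odd number of nodes of the path from $l$ to $N$. Since $X_l=\pm\sqrt d$, we have $\mu_a=hd^{1-L/2}\sum_ls_lb_l(a)$. Every sign pattern is attainable, so
$$\mu_{a^*}-\mu_a=2hd^{1-\frac L2}\,|\{l:b_l(a)\ne s_l\}|.$$

The observations are determined by the interventions and the values at depth two. Flipping $s_l$ shifts one of these values by $\pm2h$ in each round. Since $\|(\sqrt f)'\|_{L^2}=\pi/2$, the Hellinger affinity between $f$ and its shift is at least $1-\pi^2h^2/2=1-\frac1{8T}$. Integrating backward over the rounds, the affinity between the two laws of the whole history is at least $(1-\frac1{8T})^T\ge\frac78$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<\frac12$.

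It follows that $\mathbb P(b_l(a(t))\ne s_l)\ge\frac14$ for all $l$ and $t$. The average regret is at least $T\cdot d^{L-1}\cdot\frac14\cdot2hd^{1-L/2}=d^{L/2}\sqrt T/(4\pi)$. ∎

**Corollary 11 (Minimax regret).** *Let $d,L\ge2$ and $T\ge d^{L+1}$. For every $C\ge0$, known or unknown, the minimax regret over all graphs and models of Setting 2 is*
$$\tilde\Theta\big(d^{\frac L2}\min\{T,\ \sqrt T+\sqrt d\,C\}\big).$$

*Proof.* In Corollary 8, we have $d^{L+1/2}\le d^{L/2}\sqrt T$. For the lower bound, take the larger of the bounds in Theorems 9 and 10. The floor in Theorem 9 is absorbed because $\sqrt T\ge1$. ∎

### 5.3 Comparison with the Earlier Bounds

The table lists the coefficients of $\sqrt T$ and $C$, up to the factors hidden by each paper.

| Result | $\sqrt T$ | $C$ | Needs $C$ |
|---|---|---|---|
| Upper bound [1], Setting 1 | $d^{L-1/2}\sqrt N$ | $d^{L-1/2}N$ | yes |
| Upper bound [2], Setting 1 | $d^{L-1/2}$ | $d^{L-1/2}$ | yes |
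| Corollary 8, Setting 1 | $m\,d^{L/2}$ | $m\,d^{(L-1)/2}$ | no |
| Lower bound [1, 4] | $d^{L/2-2}$ | $d^{L/2}$ | – |
| Corollary 11, Setting 2, both directions | $d^{L/2}$ | $d^{(L+1)/2}$ | no |

**Hidden factors.** The proof in [1] contains the $L$-th power of a confidence radius that exceeds $m+\sqrt{2\log(2NT)}$. It also contains the inverse of the smallest eigenvalue of the parents' second-moment matrices. Our bound is linear in $m$ and involves no such eigenvalue. Our own hidden factor is polynomial but large, since it contains powers of $S=\mathcal O(L^{14}\log(2K)\log(3LT))$.

**The role of $m$.** The term $m\,d^{(L-1)/2}C$ does not contradict the lower bounds. In the construction of [1] and in Theorem 9, the optimal reward is $d^{L/2}$, so $m$ is not constant there. This is why we state the minimax result in Setting 2.

## 6 Concluding Remarks

For normalized linear CBs, the worst-case price of a unit of deviation is $d^{\frac{L+1}2}$, up to factors polynomial in $L$, $\log d$, and $\log T$. This price can be attained together with the optimal term $d^{\frac L2}\sqrt T$, without knowledge of the budget.

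Three questions remain. First, Robust-IVE enumerates the interventions and the paths, so it is not computationally efficient. Second, we have not determined the minimax rate for all $T<d^{L+1}$. Third, Theorem 9 uses noiseless nodes and deviations that depend on the whole intervention. The model permits both, but the price of deviations may be smaller when either is excluded.

## Appendix A: Auxiliary Results

**Bernstein's inequality** (a consequence of [19, Theorem 3.4]). Let $Z_t$ be martingale differences in a Euclidean space. If $\|Z_t\|\le b$ and their conditional second moments sum to at most $s^2$ almost surely, then
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2s^2+2bx/3}\Big).$$
Let $\mathbb E_t$ condition on everything before the learner's draw in round $t$, including the matrices $\Delta_a(t)$. Suppose that $\|Y_t\|\le b$ and $\sum_t\mathbb E_t\|Y_t\|^2\le s^2$ almost surely. Centering and using $\iota\ge1$, we get, with probability at least $1-2e^{-\iota}$,
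$$\Big\|\sum_t(Y_t-\mathbb E_tY_t)\Big\|\le2\iota(s+b).\tag{10}$$

**Quantum Pinsker inequality** [20, Chapter 5]. For positive semidefinite matrices $\Sigma,\Sigma'$ of trace $1$,
$$\mathrm{tr}\,\Sigma(\log\Sigma-\log\Sigma')\ge\tfrac12\|\Sigma-\Sigma'\|_1^2.\tag{11}$$

**Bessel's inequality.** If $\mathbb E[\phi\phi^\top]\preceq I$, then for every random vector $f$,
$$\|\mathbb E[\phi f^\top]\|_F^2\le\mathbb E\|f\|^2.\tag{12}$$
This follows from Cauchy–Schwarz applied to each coordinate of $f$.

## Appendix B: Proof of Lemma 4

Sums over $t$ range over the slot. By (2) and the hypothesis,
$$\frac n\pi\le\frac{U^2}{\Lambda_1^2},\qquad\frac1\pi\le\frac U{\sqrt K\Lambda_2},\qquad C\le\frac U{\Lambda_2}.\tag{13}$$
We also use $k_j\le\sqrt K$, $\alpha^{-1/2}\ge46L$, and $\sqrt S\ge108L^3/\alpha$.

**Bounding the residuals in (7).** Fix a block $j$ at node $i$. The instrument $\phi_j(a)$ vanishes unless $a$ uses $j$. Hence $n(y_j-M_j\theta_j)=\sum_tY_t$, where $Y_t=I_t\phi_j(a(t))\zeta_t/\pi$ and, on the rounds that use $j$,
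$$\zeta_t=X_i(t)-\nu_i-\langle\theta_j,X_{\mathrm{pa}(i)}(t)\rangle=\epsilon_i(t)-\nu_i+\gamma_t,\qquad\gamma_t=\langle[\Delta_{a(t)}(t)]_i,X_{\mathrm{pa}(i)}(t)\rangle.$$
Applying (1) to the nominal model shows that $|\epsilon_i|\le2m_i$. Therefore $|\zeta_t|\le4m_i$ and $|\gamma_t|\le m_i\min\{4,c_i(t)\}$. Given the past and $a(t)$, the mean of $\zeta_t$ is at most $m_ic_i(t)$ in absolute value, and its second moment is at most $2+8m_i^2c_i(t)$. By (4), (12), and (13),
$$\sum_t\|\mathbb E_tY_t\|\le m_jC\le\omega_jU,\qquad\|Y_t\|\le\frac{4m_j}\pi\sqrt{\frac{2K}\alpha}\le\frac{6\omega_jU}{\sqrt\alpha},$$
$$\sum_t\mathbb E_t\|Y_t\|^2\le\frac{k_j}\pi(2n+8m_j^2C)\le8\omega_j^2U^2.$$
By (10), with probability at least $1-2e^{-\iota}$,
$$n\|y_j-M_j\theta_j\|\le\frac{13\iota\,\omega_jU}{\sqrt\alpha}\le\frac{\omega_j\Gamma U}{16L\sqrt S}=\frac{n\rho_j}{8L\sqrt S}.$$

**Bounding the matrix error in (8).** Write $Q=Q^r$ and $w=w_r$. With $i$ the node of block $j$, define
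$$Y_t=\frac{I_t}\pi\bigoplus_j\phi_j(a(t))X_{\mathrm{pa}(i)}(t)^\top Q_j^{1/2},\qquad\bar A=\bigoplus_j\bar M_jQ_j^{1/2}.$$
By (12), Lemma 2, and (6), the bias satisfies
$$\Big\|\sum_t\mathbb E_tY_t-n\bar A\Big\|_F^2\le\mathbb E_{a\sim p}\Big\|\sum_t\big(x(a,t)-x(a)\big)\Big\|^2\le C^2\sum_v\chi_v^2\le2L^2U^2.$$
By (4), (13), and $m_j\le\Lambda_2$, we have $\|Y_t\|_F\le\sqrt{2/\alpha}\,U$. The second moments satisfy
$$\sum_t\mathbb E_t\|Y_t\|_F^2\le\frac1\pi\sum_t\sum_j\mathbb E_{a\sim p}\Big[\|\phi_j(a)\|^2\Big(\sigma_j^2+2\|x_j(a)\|_{Q_j}^2+2\|x_j(a,t)-x_j(a)\|^2\Big)\Big].$$
We bound the three contributions separately.

*First term.* It is at most $\frac n\pi\sum_jk_j\sigma_j^2\le2U^2$.

*Second term.* Use $\|x_j\|_{Q_j}\le m_j$, Cauchy–Schwarz, (4), and $\|x(a)\|_Q\le3Lw(a)$ from Lemma 3. These give
$$\sum_j\|\phi_j\|^2\|x_j\|_{Q_j}^2\le\max_j\|\phi_j\|\cdot\|x\|_Q\Big(\sum_jm_j^2\|\phi_j\|^2\Big)^{1/2}\le3L\tau\sqrt{\frac{2K}\alpha}\Big(\sum_jm_j^2\|\phi_j\|^2\Big)^{1/2}.$$
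The last factor has expectation at most $\sqrt2\Lambda_2$. The contribution is therefore at most
$$\frac{2n}\pi\cdot\frac{6L\tau\Lambda_0}{\sqrt\alpha}\le\frac{12L\Gamma U^2}{\sqrt\alpha}.$$

*Third term.* For every $a$,
$$\sum_t\|x_j(a,t)-x_j(a)\|^2\le2m_j\sum_t\|x_j(a,t)-x_j(a)\|\le2m_j\sqrt{k_j}\,\chi_jC.$$
To see the last step, note that the difference vanishes if all children are leaves. Otherwise, it has $k_j$ coordinates, and we pass to the $\ell_1$ norm and apply Lemma 2. By (4), (6), and Cauchy–Schwarz, the contribution is at most
$$\frac{8\sqrt K\,C}\pi\sum_{v\in\mathcal I}\sqrt{k_v}\,m_v\chi_v\le\frac{8\sqrt2\,L\sqrt K\Lambda_2^2C}\pi\le12LU^2.$$

The three terms sum to at most $13L\Gamma U^2/\sqrt\alpha\le\Gamma U^2/(3\alpha)$. By (10), with probability at least $1-2e^{-\iota}$,
$$\Big\|\sum_tY_t-n\bar A\Big\|_F\le\sqrt2LU+2\iota U\Big(\sqrt{\frac\Gamma{3\alpha}}+\sqrt{\frac2\alpha}\Big)\le3\iota U\sqrt{\frac\Gamma\alpha}\le\frac{\Gamma U}{12}=\frac{n\tau}{12}.$$
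This is (8). We have used $2|\mathcal I|+1\le3K$ events, so the failure probability is at most $6Ke^{-\iota}=1/(JT^2)$. ∎

## Appendix C: Proofs of Lemmas 5 and 6

### Proof of Lemma 5

Consider an accurate batch in phase $r$, with design $p$ and matrix $\Sigma$. Let $\Pi_j$ be the projection onto the range of $\Sigma_j$, and define
$$\Omega_j=\Sigma_j+\tfrac\alpha{2K}\Pi_j,\quad A_j=M_j(Q_j^r)^{1/2},\quad\bar A_j=\bar M_j(Q_j^r)^{1/2},\quad P_j=I-(I+\rho_j^{-2}A_j^\top A_j)^{-1}.$$
Symbols without the index $j$ denote direct sums. Since $\mathrm{rank}\,\Sigma\le2K$, we have $\mathrm{tr}\,\Omega\le1+\alpha\le2$.

**Progress under the design.** On the support of $p$, (3) gives $\Omega_j^{1/2}\phi_j=\tau\psi_j/w_r$. By Lemma 3,
$$\mathrm{tr}(\Omega^{1/2}\bar A)=\mathbb E_p\Big[\frac\tau{w_r^2}\langle x,Q^r\hat x^r\rangle\Big]\ge\frac\tau4.$$
The vectors $w_r\phi_j/\tau$ also have second-moment matrix at most $I$. Applying (12) to them, and using Lemma 3 again,
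$$\|\bar A\|_F^2\le\mathbb E_p\Big[\frac{\tau^2}{w_r^2}\|x\|_{Q^r}^2\Big]\le9L^2\tau^2.$$
Together with (8), these bounds yield $\mathrm{tr}(\Omega^{1/2}A)\ge\frac\tau4-\frac{\sqrt2\tau}{12}\ge\frac\tau8$ and $\|A\|_F^2\le10L^2\tau^2$.

Let $G_j=\rho_j^2I+A_jA_j^\top$, so that $P=A^\top G^{-1}A$. Since $\Omega^{1/2}\Pi=\Omega^{1/2}$, Cauchy–Schwarz gives
$$\frac{\tau^2}{64}\le\|\Pi G^{1/2}\|_F^2\,\|G^{-1/2}A\Omega^{1/2}\|_F^2\le\Big(\sum_jk_j\rho_j^2+\|A\|_F^2\Big)\mathrm{tr}(\Omega P)\le11L^2\tau^2\,\mathrm{tr}(\Omega P).$$
Thus $\mathrm{tr}(\Omega P)\ge3\alpha$. Because $0\preceq P\preceq I$, it follows that $\mathrm{tr}(\Sigma P)\ge2\alpha$.

**Decrease of the entropy.** After the batch, $V_j\succeq V_j^r+\rho_j^{-2}M_j^\top M_j$. Hence
$$\|\hat x^r(a)\|_Q^2\le w_r(a)^2\big(1-\psi(a)^\top P\psi(a)\big).$$
Every intervention that remains in $\mathcal W$ therefore has $\psi^\top P\psi<\alpha$. If the phase continues, the matrix $\Sigma'$ of the next design satisfies $\mathrm{tr}(\Sigma'P)<\alpha$. Since $\Sigma-\Sigma'$ has trace zero, this implies $\|\Sigma-\Sigma'\|_1\ge2\alpha$.

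Let $\bar\Sigma=(\Sigma+\Sigma')/2$. Averaging (11) for the pairs $(\Sigma,\bar\Sigma)$ and $(\Sigma',\bar\Sigma)$ gives
$$H(\bar\Sigma)-\tfrac12H(\Sigma)-\tfrac12H(\Sigma')\ge\tfrac12\alpha^2.$$
Within a phase, $\psi$ is fixed and $\mathcal W$ shrinks. So $\bar\Sigma$ was feasible when $\Sigma$ was chosen, and $H(\bar\Sigma)\le H(\Sigma)$. We conclude that $H(\Sigma')\le H(\Sigma)-\alpha^2$. All these entropies lie in $[0,\log(2K)]$, so the phase has at most $S_1$ batches. ∎

### Proof of Lemma 6

Fix $a$ and let $g_r=\|x(a)\|_{Q^r}$, which is nonincreasing in $r$. Suppose that phases $r_0,\dots,r_1-1$ are completed, where $r_1=r_0+r_\star$, and that $a$ stays in $\mathcal O$ throughout them. We show that $g_{r_1}\le g_{r_0}/2$.

**A bound that is uniform over the phases.** For $v\in\mathcal I$, put $b_v=\|x_j(a)\|_{Q_j^{r_0}}$ and $E_v^2=\sum_{u\in\mathcal I_v}b_u^2$. Then $\sum_vE_v^2\le Lg_{r_0}^2$. For $r\ge r_0$, the difference $\delta=z(a;\hat\theta^r)-z(a)$ satisfies
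$$\delta_v=\langle\hat\theta_j^r,\delta_{\mathrm{ch}(v)}\rangle+\langle\hat\theta_j^r-\theta_j,x_j\rangle.$$
By (9) and $Q^r\preceq Q^{r_0}$, Lemma 1 applies with $f_v^2\le2b_v^2$. It gives $\|\hat x_j^r-x_j\|\le2\sqrt LE_v$, and so
$$\|\hat x_j^r\|_{Q_j^r}\le3\sqrt LE_v.\tag{14}$$
At $r=r_0$, this argument applies to any phase and shows that $w_r\le3Lg_r$ for every $r$.

**Total movement of the predictions.** Let $F_j^r$ be the objective at the start of phase $r$. Since $F_j^{r+1}\ge F_j^r$,
$$F_j^{r+1}(\hat\theta_j^{r+1})\ge F_j^r(\hat\theta_j^r)+\|\hat\theta_j^{r+1}-\hat\theta_j^r\|_{V_j^r}^2.$$
By (9), it follows that $\sum_r\|\hat\theta_j^{r+1}-\hat\theta_j^r\|_{V_j^r}^2\le2$.

Apply Lemma 1 to $z(a;\hat\theta^{r+1})-z(a;\hat\theta^r)$, with $f_v=\langle\hat\theta_j^{r+1}-\hat\theta_j^r,\hat x_j^r\rangle$. Summing over $r$ and using (14),
$$\sum_{r=r_0}^{r_1-1}\|\hat x^{r+1}-\hat x^r\|^2\le2L^2\sum_v2\cdot9LE_v^2\le36L^4g_{r_0}^2.\tag{15}$$

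**Contraction.** Intervention $a$ leaves $\mathcal W$ during each of these phases. Hence
$$w_{r+1}\le\|\hat x^r\|_{Q^{r+1}}+\|\hat x^{r+1}-\hat x^r\|\le\big(1-\tfrac\alpha2\big)w_r+\|\hat x^{r+1}-\hat x^r\|.$$
Let $W^2=\sum_{r=r_0}^{r_1}w_r^2$. Minkowski's inequality and (15) give
$$W\le3Lg_{r_0}+\big(1-\tfrac\alpha2\big)W+6L^2g_{r_0},$$
so $W\le18L^2g_{r_0}/\alpha$. By monotonicity and Lemma 3,
$$\sqrt{r_\star}\,g_{r_1}\le3LW\le\frac{54L^3}\alpha g_{r_0}.$$
The choice of $r_\star$ now gives $g_{r_1}\le g_{r_0}/2$.

Initially, $g_0=\|x(a)\|\le\Lambda_2$. An intervention that is still open after $S_2$ phases therefore has
$$w_{S_2}\le3Lg_{S_2}\le\Lambda_2/T\le\tau,$$
and it is removed without a further batch. By Lemma 5, the run requests at most $S_1S_2=S$ batches. Each estimate is recorded when its width is at most $\tau$, so the error bound follows from Lemma 3. ∎

## Appendix D: Proof of Theorem 7

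The regret is at most $2m_NT\le2\Lambda_2T$, so we may assume that $C\le2T$. Let $q^*\in[J]$ be the smallest level with $U_{q^*}\ge\Lambda_2C$. There are at most $J$ epochs, and hence at most $SJ$ slots.

Let $\bar p_t$ be the conditional law of $a(t)$. It is constant within each slot. We have
$$\mathbb E[R(T)]=\mathbb E\sum_t\sum_a\bar p_t(a)(\mu_{a^*}-\mu_a)+\mathbb E\sum_t\sum_a\bar p_t(a)\big(z_o(a)-z_o(a,t)\big).\tag{16}$$
Within a slot, exchange the sums over $t$ and $a$. Lemma 2 and (6) then bound the second term of (16) by $SJ\sqrt{2L}\,\Lambda_2C$.

**The good event.** Let $\mathcal E$ be the event that every completed batch of every level $q\ge q^*$ is accurate. There are at most $JT$ such batches. Applying Lemma 4 to the first inaccurate batch of each run gives $\mathbb P(\mathcal E^{\rm c})\le1/T$. Thus $\mathcal E^{\rm c}$ contributes at most $2m_N$ to the first term of (16).

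Let $\Gamma'=16\sqrt L\,\Gamma$. We claim that on $\mathcal E$, for every epoch $e$ and every active $q\ge q^*$,
$$a^*\in\mathcal A_{e,q},\qquad\mu_{a^*}-\mu_a\le\frac{\Gamma'U_q}{n_e}\quad\text{for all }a\in\mathcal A_{e,q}.\tag{17}$$
For $e=0$, this holds because $2m_N\le U_q$. Suppose that it holds for a completed epoch $e$. By Lemma 6, each $\mathcal A'_q$ with active $q\ge q^*$ contains $a^*$, and its elements have suboptimality at most $8\sqrt L\tau_{e,q}=\Gamma'U_q/n_{e+1}$. By downward induction on $q$, the intersections in step 4 of Algorithm 2 contain $a^*$ at these levels. Hence $a^*\in\mathcal A_{e+1,q}\subseteq\mathcal A'_q$, which proves (17).

**Levels below $q^*$.** If such a level is active, then $q^*$ is active and $U_{q^*}\le2\Lambda_2C$. By nesting, these levels play inside $\mathcal A_{e,q^*}$. By (17), they together contribute at most $2\Gamma'\Lambda_2C$ per slot.

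**Levels $q\ge q^*$.** Even after the remaining probability is assigned to the lowest active level, level $q$ is played with probability at most $8\pi_{e,q}$. Its contribution per slot is at most
$$8\pi_{e,q}\Gamma'U_q=8\Gamma'\Big(\frac{\Lambda_1^2n_e}{U_q}+\Lambda_0\Big).$$
An active level has $U_q\ge\Lambda_1\sqrt{n_e}$, so $\Lambda_1^2n_e/U_q\le\Lambda_1\sqrt T$. Moreover, by (17), the contribution is zero unless $\Gamma'U_q/n_e\ge\mathrm{gap}$. In that case, $\Lambda_1^2n_e/U_q\le\Gamma'\Lambda_1^2/\mathrm{gap}$.

Summing over the levels and slots gives
$$\mathbb E[R(T)]\le2m_N+SJ\big(\sqrt{2L}+2\Gamma'\big)\Lambda_2C+8SJ^2\Gamma'\Big(\Lambda_0+\min\Big\{\Lambda_1\sqrt T,\frac{\Gamma'\Lambda_1^2}{\mathrm{gap}}\Big\}\Big).$$
Finally, $m_N\le\Lambda_0$. By (18) below, $K\le3d^L$, so $S$, $J$, and $\Gamma'$ are bounded by polynomials in $L$, $\log d$, and $\log T$. ∎

## Appendix E: Proof of Corollary 8

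Layer $\ell$ has at most $d^\ell$ vertices, and $k_v=1$ on layer $L-1$. Since $d\ge2$,
$$\sum_{v\in\mathcal I}k_v\le3d^{L-1},\qquad K\le3d^L.\tag{18}$$

**Setting 1.** From (18), we have $\Lambda_1^2\le6m^2d^L$, $\Lambda_2^2\le3m^2d^{L-1}$, and $\Lambda_0\le3md^{L-1/2}$. If $T\ge d^L$, then $\Lambda_0\le3md^{L/2}\sqrt T$ and Theorem 7 gives the claim. Otherwise, the regret is at most $2mT\le2md^{L/2}\sqrt T$.

**Setting 2.** Let $D$ be any nominal or actual weight matrix. Its columns have $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $\sqrt d$. By induction, for $\ell\ge1$, the columns of $D^\ell$ have $\ell_1$ norm at most $d^{\ell/2}$ and $\ell_2$ norm at most $d^{(\ell-1)/2}$.

A node $i$ of depth $h$ satisfies $X_i=\sum_{\ell=0}^h\langle[D^\ell]_i,\epsilon\rangle$. Hence $|X_i|\le4d^{h/2}$. Its standard deviation is at most $1$ if $h=0$, and at most $5d^{(h-1)/2}$ if $h\ge1$. Thus (1) holds with
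$$m_i=4d^{h/2},\qquad\sigma_i^2=d\ \ (h=1),\qquad\sigma_i^2=25d^{h-1}\ \ (h\ge2).$$

For a vertex $v$ whose first node has depth $h\ge1$, this gives $k_v(k_v+\sigma_v^2)\le26d^h$ and $k_vm_v^2\le16d^{h+1}$. On layer $\ell$, we have $h\le L-\ell$. Therefore
$$\Lambda_1^2\le26Ld^L,\qquad\Lambda_2^2\le16Ld^{L+1},\qquad\Lambda_0^2\le48Ld^{2L+1}.$$
Theorem 7 and the bound $|X_N|\le4d^{L/2}$ complete the proof. ∎
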